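# Stopping Rules for MCMC without Drift Conditions, and Their Asymptotic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract—** We construct a stopping rule that estimates the steady-state mean $\pi(F)$ of a positive Harris recurrent Markov chain to within $\epsilon$, with probability at least $1-\delta$, for every $\epsilon$, $\delta$ and initial state. No drift condition, convergence rate or bound on return times is assumed. The rule needs one small set $S$ with known constants, and finitely many "shadow functions" known to have mean zero. These functions and $F$ must be bounded on $S$, and one shadow function must dominate all of them, and the constants, outside $S$. This covers every Metropolis–Hastings algorithm with a continuous positive proposal density and a smooth target satisfying a mild tail condition.

When excursions from $S$ have finite variance, the run length is at most $[\frac12(\sigma_++\sigma_-)^2+o(1)]\,\epsilon^{-2}\log(1/\delta)$ in probability, as $\epsilon,\delta\to0$. Here $\sigma_\pm^2$ are the least asymptotic variances obtainable with control variates that bound $F-\pi(F)$ from above and from below outside $S$. For chains started in $S$, and under regularity conditions (slack in the minorization, no atoms outside $S$, nondegeneracy), no rule that is valid under the same information has a smaller constant. Under these conditions but without finite variance, the rule is still optimal for small $\epsilon$ as $\delta\to0$, up to a chain-dependent constant factor in $\epsilon$.

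## I. INTRODUCTION

A Markov chain Monte Carlo (MCMC) simulation approximates $\pi(F)=\int F\,d\pi$ by running a chain $\mathbf\Phi=\{\Phi_k\}$ with invariant law $\pi$ and forming
$$\Gamma_n(F)=\frac1n\sum_{k=0}^{n-1}F(\Phi_k).$$
The user must decide when to stop. Ideally, there would be a stopping time $T$ and an estimate $\hat\theta$ such that
$$\mathsf P_x\{T<\infty,\ |\hat\theta-\pi(F)|>\epsilon\}\le\delta. \tag{1}$$
For small $\delta$, the central limit theorem suggests that about $2\sigma^2(F)\epsilon^{-2}\log(1/\delta)$ steps should suffice, where $\sigma^2(F)$ is the asymptotic variance. Rules derived from limit theorems [8], [11], [5], however, achieve (1) only in the limit $\epsilon\to0$.

The finite-sample guarantees that we know of use quantitative information about the chain on the whole state space. This may be a Doeblin condition [7], a spectral gap [19], or a drift inequality with explicit constants [15], [1], [24]. Such information has to be established separately for each sampler, and many samplers are not geometrically ergodic at all. Jerison [10] recently gave a bound in which a prior estimate of the regeneration-time tail enters only a lower-order term. He also explains why that estimate cannot simply be dropped: an excursion too rare to have been seen may be long enough to carry much of the mass of $\pi$. He asks which verifiable additional conditions would give better bounds.

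Our starting point is the sampling criterion of Kontoyiannis, Lastras-Montaño and Meyn [13]. Given a Lyapunov function $V$, they trust $\Gamma_n(F)$ only when the average of the zero-mean *shadow function* $V-PV$ is small. Under a geometric drift condition they obtain an error exponent of order $\epsilon^4$.

We show that the shadow function can *replace* the drift condition. Suppose $\pi(D)=0$ and $D>0$ outside a small set $S$. Then any mass outside $S$ that the simulation has missed appears as a deficit in $\Gamma_n(D)$, however long the missing excursions are. Moreover, $D$ need not come from the sampler, since integration by parts produces one from the target density. There are three main results.

1. A stopping rule satisfies (1), and terminates, for every positive Harris chain with a given small set and dominating shadow function (Theorem 3.2).
2. For finite-variance excursions we bound its cost as $\epsilon,\delta\to0$, and under the regularity conditions we show that the constant is the best possible (Theorem 3.3). The constant does not involve the minorization parameters.
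3. Under the regularity conditions alone, the rule is optimal for small $\epsilon$ as $\delta\to0$, up to a constant factor in $\epsilon$ (Theorem 3.4).

Optimality is among rules that see the entire trajectory, but know the kernel only through the small set and the zero-mean identities.

Several ingredients are known. Meyn [16] used a pair of control variates to make $F$ one-sided, and Kontoyiannis and Meyn [14] developed screening by a dominating function for independent samples. Our supermartingales are of the betting type studied in [23]. They were combined with a known-mean constraint, for independent data, in [12]. For independent samples, optimal sample sizes and interval widths are described by relative entropy minimization in [2], [6]. The lower bounds use the hidden-mass idea of Bahadur and Savage [4], and perturbations of the kernel as in efficiency theory [20]. To obtain such perturbations without any rate of ergodicity, we tilt the law of a path and pass to its averaged bivariate measure, a device suggested by the proof of [13, Theorem 2.2].

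Section II contains the exponential bound. Section III gives the stopping rule and its performance, and Section IV proves the lower bounds.

## II. BOUNDS FOR POSITIVE RECURRENT CHAINS

Let $\mathbf\Phi$ have transition kernel $P$ on a Polish space $\mathsf X$. We are given a measurable set $S$, an integer $m\ge1$, a constant $a\in(0,1)$, and measurable functions $F$ and $D=(D_1,\dots,D_d)$. Throughout, $F$ and $D$ are bounded on $S$, and for some $C_0>0$,
$$1+|F|+|D|\le C_0D_1\quad\text{on }S^c. \tag{2}$$
Let $\mathcal C$ be the class of all positive Harris recurrent kernels $P$, with invariant law $\pi$, such that for some probability measure $\varrho$,
$$P^m(x,\cdot)\ge a\varrho(\cdot),\qquad x\in S, \tag{3}$$
and
$$\pi(|D|)<\infty,\qquad \pi(D)=0. \tag{4}$$
By (2) and (4), $F$ is integrable and $\pi(S)>0$. We write $\theta=\pi(F)$ and $\bar G=G-\pi(G)$. A stopping time together with an estimate computed at that time is an *$(\epsilon,\delta)$-valid rule* if (1) holds for all $P\in\mathcal C$ and all $x$.

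### A. The Chain Observed on the Small Set

Fix $P\in\mathcal C$ and a corresponding $\varrho$. The times
$$\tau_0=\min\{k\ge0:\Phi_k\in S\},\qquad \tau_{i+1}=\min\{k\ge\tau_i+m:\Phi_k\in S\}$$
are almost surely finite. Call the path from $\tau_i$ to $\tau_{i+1}$ the $i$th *excursion*, and put
$$Y_i(G)=\sum_{\tau_i\le k<\tau_{i+1}}G(\Phi_k).$$
At most $m$ terms of this sum have $\Phi_k\in S$.

The chain $\xi_i=\Phi_{\tau_i}$ is a Doeblin chain. Indeed, by (3) its kernel satisfies $K(x,\cdot)\ge a\nu$, where $\nu=\mathsf P_\varrho\{\Phi_{\tau_0}\in\cdot\}$. Put $K_0(x,\cdot)=K(x,\cdot)-a\nu$. Then $\varpi=a\sum_{i\ge0}\nu K_0^i$ is the invariant law of $K$. By induction $K^if-K_0^if$ is constant, and by Cauchy–Schwarz $(K_0f)^2\le(1-a)K(f^2)$. Hence,
$$|K^i(x,B)-\varpi(B)|\le(1-a)^i,\qquad \|K_0\|_{L^2(\varpi)}\le\sqrt{1-a}, \tag{5}$$
and $\|K^if\|_2\le(1-a)^{i/2}\|f\|_2$ whenever $\varpi(f)=0$.

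**Lemma 2.1:** The constant $\kappa=\mathsf E_\varpi\tau_1$ is finite, and $\mathsf E_\varpi Y_0(G)=\kappa\pi(G)$ for $G\in L^1(\pi)$. From every initial state, $\tau_i/i\to\kappa$ almost surely.

PROOF. The measure $B\mapsto\mathsf E_\varpi Y_0(\mathbb I_B)$ is $P$-invariant, because $\Phi_0$ and $\Phi_{\tau_1}$ both have law $\varpi$. It gives mass at most $m$ to $S$. It therefore integrates the strictly positive function $\sum_n2^{-n}P^n(\cdot,S)$, and so is $\sigma$-finite. A Harris chain has only one $\sigma$-finite invariant measure up to scaling [17, Chapter 10], so this measure is $\kappa\pi$ with $\kappa<\infty$.

By (5), the excursions form a stationary mixing sequence under $\mathsf P_\varpi$, so $\tau_i/i\to\kappa$ almost surely. This event does not depend on the first $j$ excursions. By (5) again, its $\mathsf P_x$-probability is at least $1-(1-a)^j$ for every $j$. $\square$

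### B. A General Exponential Bound

Group the excursions into blocks of length $L$, each preceded by a gap of length $\ell$:
$$Z_j(G)=\sum_{i=j(L+\ell)-L}^{j(L+\ell)-1}Y_i(G),\qquad j\ge1.$$
Write also $Z(G)=\sum_{i<L}Y_i(G)$ and $p=(1-a)^\ell$. Define
$$\psi(y)=\log(1+\min\{y,1\}),\qquad \omega(y)=\min\{y^2,|y|\}.$$
For $y\ge-\eta$, where $0\le\eta\le\frac12$, elementary calculus gives
$$\psi(y)\ge y-\frac{y^2}{2(1-\eta)},\qquad \psi(y)\ge y-\omega(y),\qquad |\psi(y)|\le\min\{2|y|,\log 2\}. \tag{6}$$
The function $\omega$ is superadditive on $[0,\infty)$, and $\omega(y+y')\le4\omega(y)+4\omega(y')$ for all real $y,y'$.

**Theorem 2.2:** Let $P\in\mathcal C$ and $\lambda>0$. Suppose $g\in L^1(\pi)$ satisfies $\pi(g)\le0$ and
$$g\ge0\ \text{ on }S^c,\qquad \lambda mL\,g\ge-\tfrac12\ \text{ on }S. \tag{7}$$
Then for every $x\in\mathsf X$ and $A>0$,
$$\mathsf P_x\Big\{\sum_{j=1}^J\big[\psi(\lambda Z_j(g))-2p\big]\ge A\ \text{ for some }J\ge1\Big\}\le e^{-A}.$$

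**Remarks.**

1) The bound involves no unknown constant. Since $\psi(y)\ge y-y^2$, it controls $\sum_jZ_j(g)$ in terms of the observed $\sum_jZ_j(g)^2$.

2) The minorization is needed only in the gaps. Suppose one can draw independently from a law within total variation distance $p$ of $\pi(\cdot\,|S)$. Take $m=1$, so that $\varpi=\pi(\cdot\,|S)$, and start each block from such a draw. The same proof then applies to any positive Harris kernel with invariant law $\pi$.

PROOF. By (7), $\lambda Z_j(g)\ge-\frac12$, so $\exp\psi(\lambda Z_j(g))\in[\frac12,2]$. Given the past at the end of block $j-1$, the first state of block $j$ has a law within total variation distance $p$ of $\varpi$, by (5). The conditional mean of $\exp\psi(\lambda Z_j(g))$ is therefore at most
$$1+\lambda\mathsf E_\varpi Z(g)+2p=1+\lambda L\kappa\pi(g)+2p\le e^{2p}.$$
The exponential of the sum in the statement is thus a nonnegative supermartingale started at 1. The result follows from the maximal inequality. $\square$

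### C. Regeneration and Asymptotic Variance

The following construction, as in [18], is used only in the analysis. At time $\tau_{i+1}$, toss a coin with success probability $a\,\frac{d\nu}{dK(\xi_i,\cdot)}(\xi_{i+1})$. Let $t_j=\tau_{I_j}$, $j\ge1$, be the times of the successes. For a chain started in $S$, put $t_0=I_0=0$. Histories now include the coins.

Given the history at $\tau_i$, the probability of a success with $\xi_{i+1}\in B$ is $a\nu(B)$. Hence, given the history at $t_j$, the variables $I_{j+1}-I_j$ and $\Phi_{t_{j+1}}$ are independent. The first is geometric with mean $1/a$, and the second has law $\nu$.

Let $f_i$ be a fixed nonnegative function evaluated on the $i$th excursion. The formula for $\varpi$ and Lemma 2.1 give
$$\mathsf E_\nu\sum_{i<I_1}f_i=\frac1a\mathsf E_\varpi f_0,\qquad \mathsf E_\nu\sum_{k<t_1}G(\Phi_k)=\frac\kappa a\pi(G). \tag{8}$$
For $G\in L^1(\pi)$, let $h_G(x)=\mathsf E_x\sum_{k<t_1}\bar G(\Phi_k)$. Then $\nu(h_G)=0$, and under $\mathsf P_\nu$ the variables
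$$\Delta_j(G)=\sum_{t_j\le k<t_{j+1}}\bar G(\Phi_k)+h_G(\Phi_{t_{j+1}})-h_G(\Phi_{t_j})$$
are identically distributed martingale differences. Define
$$\sigma^2(G)=\frac a\kappa\,\mathsf E_\nu\Delta_0(G)^2\in[0,\infty].$$

Let $\mathcal G$ be the linear span of $\bar F,D_1,\dots,D_d$. Our finite-variance condition is:

**(FV)** $\ \mathsf E_\varpi Y_0(D_1)^2<\infty$.

It holds, for example, if $PV\le V-f+b\mathbb I_S$ for some $V\ge0$ with $\pi(fV)<\infty$, where $f=1+|D_1|$. Indeed, expanding the square and applying the drift inequality gives $\mathsf E_\varpi Y_0(f)^2\le2\kappa\pi(f(V+mb))$. The simulator need not know $V$.

The lower bounds use the following regularity conditions, jointly called **(R)**:

**(R1)** Condition (3) holds with some $a_0>a$ in place of $a$.

**(R2)** $P(x,\{y\})=0$ whenever $y\notin S$ and $x\ne y$.

**(R3)** $\sigma(G)>0$ for every nontrivial linear combination $G$ of $\bar F,D_1,\dots,D_d$.

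**Lemma 2.3:**

(i) For $G\in L^1(\pi)$, $\ \mathsf E_\varpi\omega(\lambda Z(G))=o(\lambda L)$ as $\lambda L\to0$.

(ii) If $\pi(G)=0$, then $\mathsf E_\varpi\omega(Z(G))\le20a^{-1}L\,\mathsf E_\varpi\omega(Y_0(G))$.

(iii) Under (FV), $\mathsf E_\varpi\tau_1^2<\infty$ and $\sigma$ is a finite seminorm on $\mathcal G$. For $G\in\mathcal G$ we have $\mathsf E_\varpi Z(G)^2/L\to\kappa\sigma^2(G)$ as $L\to\infty$, and $\sigma^2(G)$ is the variance in the central limit theorem for $\Gamma_n(G)$.

PROOF. Part (i) holds because the averages $Z(G)/L$, $L\ge1$, are uniformly integrable.

For (ii), write $Y_i(G)=Y_i'+Y_i''$, where $Y_i'=Y_i(G)\mathbb I\{|Y_i(G)|\le1\}$. Let $Z'$ and $Z''$ be the corresponding centered sums. Then $\omega(Z(G))\le4Z'^2+4|Z''|$ and $\mathsf E_\varpi|Z''|\le2L\mathsf E_\varpi|Y_0''|$. Conditioning at time $\tau_1$ and using the $L^2$ bound after (5),
$$|\mathrm{Cov}(Y_0',Y_i')|\le(1-a)^{(i-1)/2}\,\mathsf E_\varpi Y_0'^2,\qquad i\ge1.$$
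Therefore $\mathsf E_\varpi Z'^2\le5a^{-1}L\,\mathsf E_\varpi Y_0'^2$, and (ii) follows.

For (iii), condition (2) gives $Y_0(1+|F|+|D|)\le C_0Y_0(D_1)+\text{const}$. So $\tau_1$ and $Y_0(|G|)$ are square integrable. Put $y(x)=\mathsf E_xY_0(G)$. By (5), $h_G=\sum_iK_0^iy$ lies in $L^2(\varpi)$, and $Kh_G=h_G-y$. Thus
$$X_i=Y_i(G)+h_G(\xi_{i+1})-h_G(\xi_i)$$
are stationary, square-integrable martingale differences under $\mathsf P_\varpi$. Since $\Delta_0(G)=\sum_{i<I_1}X_i$, (8) yields $\mathsf E_\varpi X_0^2=\kappa\sigma^2(G)$. The difference $Z(G)-\sum_{i<L}X_i$ is bounded in $L^2$, which gives the limit. The last claim follows from the martingale functional central limit theorem, since $\tau_i/i\to\kappa$ and $\max_{i\le n}[Y_i(|G|)+|h_G(\xi_i)|]=o(\sqrt n)$ almost surely. $\square$

## III. SHADOW FUNCTIONS AND STOPPING RULES

We first show how little is needed to place a sampler in the class $\mathcal C$. We then state the rule and analyze it.

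### A. A Shadow Function for Metropolis–Hastings Algorithms

Let $\pi\propto e^{-U}$ on $\mathbb R^k$, with $U$ continuously differentiable, and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Suppose that for some $\alpha\ge0$, $c>0$ and closed ball $S$ about the origin,
$$x\cdot\nabla U(x)\ge k+\alpha+c\ \text{ on }S^c,\qquad \sup_x|F(x)|\langle x\rangle^{-\alpha}<\infty. \tag{9}$$
Define a single shadow function, of the integration-by-parts type used for variance reduction in [3]:
$$D(x)=\langle x\rangle^\alpha\Big(x\cdot\nabla U(x)-k-\alpha\frac{|x|^2}{\langle x\rangle^2}\Big).$$

**Proposition 3.1:** Assume (9), and let $P$ be the Metropolis–Hastings kernel for $\pi$ with any continuous, strictly positive proposal density $Q(x,y)$. Then (2) holds, and $P\in\mathcal C$ with $m=1$ and
$$a=\tfrac12\,\mathrm{Leb}(S)\,\big(\min_{S\times S}Q\big)\exp\big(\min_SU-\max_SU\big).$$
If $1,F,D$ are linearly independent in $L^1(\pi)$, then (R) holds.

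This includes the Gaussian random walk sampler for Student targets, and the Metropolis-adjusted Langevin algorithm for $U(x)=|x|^4$. Neither is geometrically ergodic [9], [21].

PROOF. Outside $S$ we have $D\ge c\langle x\rangle^\alpha$, which gives (2). Integrating (9) along rays gives $e^{-U(x)}=O(|x|^{-k-\alpha-c})$. Since $De^{-U}=-\mathrm{div}(x\langle x\rangle^\alpha e^{-U})$, its integral over the centered ball of radius $r$ is $O(r^{-c})$. As $D$ is bounded below, (4) follows by monotone convergence.

The absolutely continuous part of $P(x,\cdot)$ has the positive density $\min\{Q(x,y),e^{U(x)-U(y)}Q(y,x)\}$. This gives (3) with constant $2a$ and $\varrho$ uniform on $S$, hence (R1). An irreducible Metropolis–Hastings kernel is Harris recurrent [22, Corollary 2], and (R2) is clear.

Finally, suppose $G\in\mathcal G$ and $\Delta_0(G)=0$ almost surely. The path up to $t_1$ has almost everywhere positive density on paths $(x,x')\in S^2$ and $(x,y,x')\in S\times S^c\times S$. So, almost everywhere,
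$$G(x)=h_G(x)-h_G(x')=G(x)+G(y).$$
This forces $h_G$ to be constant on $S$ and $G=0$ almost everywhere, which proves (R3). $\square$

### B. The General Stopping Rule

A *test* is a triple $i=(s,u,\beta)\in\{+1,-1\}\times\mathbb Q_{>0}\times\mathbb Q^d$. Fix weights $w_i>0$ that sum to one and do not depend on $\epsilon$ or $\delta$.

> **SHADOW FUNCTION STOPPING RULE**
>
> **(I) TESTS.** For each test $i$ with $\lambda:=u\epsilon<1$, put
> $$L=\lceil\lambda^{-1/2}\rceil,\qquad \ell=\lceil2a^{-1}\log(1/\lambda)\rceil,\qquad g_r=s(r-F+\beta\cdot D).$$
> Call $r\in\mathbb R$ *eligible* if $g_r$ satisfies (7). The test *rejects* an eligible $r$ at time $\tau_{J(L+\ell)}$ if
> $$\sum_{j=1}^J\big[\psi(\lambda Z_j(g_r))-2p\big]\ge\log\frac1{w_i\delta}.$$
>
> **(II) STOPPING.** Let $r_n^+$ be the least value rejected by time $n$ by a test with $s=+1$, or $+\infty$ if there is none. Let $r_n^-$ be the greatest value rejected by a test with $s=-1$, or $-\infty$ if there is none. Stop at
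> $$T=T_{\epsilon,\delta}=\min\{n:r_n^+-r_n^-\le2\epsilon\},$$
> and report $\hat\theta=\frac12(r_T^++r_T^-)$.

Only the finitely many tests with $w_i\ge2^{-n}$ can reject by time $n$. By monotonicity in $r$, each rejects a closed half-line or nothing, so $r_n^\pm$ are well defined. Note that $p\le\lambda^2$.

Roughly, $r_n^\pm$ are averages $\Gamma_n(F-\beta_\pm\cdot D)$ with a margin added or subtracted. The rule therefore waits until the average of the shadow function $(\beta_+-\beta_-)\cdot D$ is not too negative. This is the counterpart of the criterion in [13].

### C. Performance of the Stopping Rule

**Theorem 3.2:** For all $\epsilon>0$ and $\delta\in(0,1)$, the rule is $(\epsilon,\delta)$-valid. For every $P\in\mathcal C$ and $x\in\mathsf X$ it stops almost surely, and there is a finite $c=c(P,\epsilon)$ such that
$$\mathsf P_x\{T_{\epsilon,\delta}\le c\log(1/\delta)\}\to1\qquad\text{as }\delta\to0.$$

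The exact cost is governed by the control variates that bound $\bar F$ outside $S$:
$$B_+=\{\beta:\beta\cdot D\ge\bar F\text{ on }S^c\},\qquad B_-=\{\beta:\beta\cdot D\le\bar F\text{ on }S^c\}.$$
By (2), these convex sets have nonempty interior, so their rational points are dense in them. Define
$$\sigma_\pm=\inf_{\beta\in B_\pm}\sigma(F-\beta\cdot D),\qquad c^*=\tfrac12(\sigma_++\sigma_-)^2.$$

**Theorem 3.3:** Let $P\in\mathcal C$ satisfy (FV), and let $\epsilon,\delta\to0$ at arbitrary relative rates.

(i) For every $x\in\mathsf X$ and $c>c^*$,
$$\mathsf P_x\{T_{\epsilon,\delta}\le c\,\epsilon^{-2}\log(1/\delta)\}\to1.$$

(ii) If also (R) holds, $x\in S$ and $c<c^*$, then the stopping times $T'_{\epsilon,\delta}$ of any family of $(\epsilon,\delta)$-valid rules satisfy
$$\mathsf P_x\{T'_{\epsilon,\delta}\le c\,\epsilon^{-2}\log(1/\delta)\}\to0.$$

The next result needs no moment assumption beyond (4).

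**Theorem 3.4:** Let $P\in\mathcal C$ satisfy (R), and let $x\in S$. There are constants $C,\epsilon_0>0$, depending on $P$, such that for every $\epsilon<\epsilon_0$ and any family of $(\epsilon,\delta)$-valid rules,
$$\mathsf P_x\{T_{C\epsilon,\delta}\le T'_{\epsilon,\delta}\}\to1\qquad\text{as }\delta\to0.$$

**Remarks.**

1) Suppose $d=1$, and let $S$ increase through small sets satisfying our assumptions and (FV), with $\sup_{S^c}(1+|F|)/D\to0$. Then $B_\pm$ tend to the two half-lines with endpoint 0, and
$$c^*\to\tfrac12\big(\sigma(F)+\sigma_*\big)^2,\qquad \sigma_*=\min_{\beta\in\mathbb R}\sigma(F-\beta D).$$
This is at most the constant $2\sigma^2(F)$ suggested by the central limit theorem, so the finite-sample guarantee costs nothing to first order. When $\sigma_*<\sigma(F)$, it also exceeds $2\sigma_*^2$. In this limit, and under (R), exactly half of the reduction in standard deviation offered by the control variate can be certified.

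2) For the queue in [13], $F-D$ is constant outside a bounded interval. As $S$ grows, $\sigma_\pm\to\sigma(F-D)$. The rule thus certifies the full variance reduction of the smoothed estimator.

3) Although $c^*$ does not involve $a$, the gaps have length of order $a^{-1}\log(1/\epsilon)$. A very small $a$ therefore delays the asymptotic regime. We make no optimality claim at a fixed value of $\delta$.

The upper bounds rest on the following lemma.

**Lemma 3.5:** For a test $i$ and an eligible $r$, let
$$\mu=\mathsf E_\varpi\psi(\lambda Z(g_r))-4p,\qquad v=\mathsf E_\varpi\psi(\lambda Z(g_r))^2+p,\qquad A=\log\frac1{w_i\delta}.$$
If $\mu>0$, then $r$ is eventually rejected, $\mathsf P_x$-almost surely. If, with $P$ and $x$ fixed, the parameters vary so that $A\to\infty$ and $v/\mu$ stays bounded, then $r$ is rejected by time $(1+o_{\mathsf P}(1))\,\kappa(L+\ell)A/\mu$.

PROOF. Since $|\psi|\le\log2$, (5) shows that each term $\psi(\lambda Z_j(g_r))-2p$ has conditional mean at least $\mu$ and conditional variance at most $v$. By Chebyshev's inequality, if $J\mu>A$, the probability that $r$ survives $J$ blocks is at most $Jv/(J\mu-A)^2$. This tends to zero as $J\to\infty$.

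For $J=\lceil(1+\eta)A/\mu\rceil$ the bound is at most $(1+\eta)v/(\eta^2\mu A)$. These $J$ blocks end at time $\tau_{J(L+\ell)}\sim\kappa J(L+\ell)$, by Lemma 2.1, and $\eta>0$ is arbitrary. $\square$

In the proofs we treat $s=+1$. The case $s=-1$ follows on replacing $F$ by $-F$.

PROOF OF THEOREM 3.2. Suppose test $i$ rejects some $r\le\theta$. Since $g_\theta\ge g_r$, the value $\theta$ is then eligible and is also rejected. As $\pi(g_\theta)=0$, Theorem 2.2 bounds the probability of this by $w_i\delta$. Summing over all tests, with probability at least $1-\delta$ we have $r_n^-<\theta<r_n^+$ for all $n$. This proves validity.

Now take a rational $\beta\in B_+$ and $r=\theta+\epsilon$. As $u\to0$ we have $\lambda L\to0$, so $r$ becomes eligible. By (6) and Lemma 2.3(i), $\mu\ge\lambda L\kappa\epsilon-o(\lambda L)$. Fix a rational $u$ for which $r$ is eligible and $\mu>0$, and do the same for $\theta-\epsilon$. The rule has stopped once both values are rejected, so Lemma 3.5 gives the remaining claims. $\square$

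PROOF OF THEOREM 3.3(i). Choose rational $\varsigma_\pm>\sigma_\pm$ with $\frac12(\varsigma_++\varsigma_-)^2<c$, and a rational $\beta\in B_+$ such that $G=\bar F-\beta\cdot D$ has $\sigma(G)<\varsigma_+$. Put
$$e=\frac{2\epsilon\varsigma_+}{\varsigma_++\varsigma_-},\qquad r=\theta+e,\qquad \lambda=\frac e{\varsigma_+^2}.$$
The ratio $u=\lambda/\epsilon$ is a fixed rational, so this is one fixed test and $A\sim\log(1/\delta)$.

Here $g_r=e-G$. Since $\lambda L\to0$, the value $r$ is eligible for small $\epsilon$, and $\lambda Z(g_r)\ge-o(1)$ uniformly. Since $L\to\infty$ and $eL\to0$, Lemma 2.3(iii) gives $\mathsf E_\varpi Z(g_r)^2=L\kappa(\sigma^2(G)+o(1))$. By (6) and $p\le\lambda^2$, for small $\epsilon$,
$$\mu\ge L\kappa\Big(\lambda e-\frac{\lambda^2}2\big(\sigma^2(G)+o(1)\big)\Big)\ge L\kappa\frac{e^2}{2\varsigma_+^2}=\frac{2L\kappa\epsilon^2}{(\varsigma_++\varsigma_-)^2}.$$
Also $v=O(L\epsilon^2)$ and $\ell/L\to0$. By Lemma 3.5, $r$ is rejected by time $c\,\epsilon^{-2}\log(1/\delta)$ with probability tending to one. The same holds for $\theta-2\epsilon\varsigma_-/(\varsigma_++\varsigma_-)$, and these two values are $2\epsilon$ apart. $\square$

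## IV. LOWER BOUNDS

We construct chains in $\mathcal C$ that are hard to distinguish from $P$ but have a different mean. The visible dynamics are tilted, and the identity $\pi(D)=0$ is restored by hiding mass outside $S$. Throughout this section (R) holds and $x\in S$.

### A. A Convex Program and Its Dual

Fix an integer $M\ge3$ and $b\in(0,1)$, and work under $\mathsf P_\nu$. Put $\Theta=\mathsf E_\nu t_M=M\kappa/a$. Let $\mathcal M$ be the $\sigma$-field generated by the path from $t_1$ to $t_{M-1}$ and its regeneration times, with time counted from $t_1$. By Section II-C, each of the pairs $(\Phi_0,I_1)$ and $(\Phi_{t_M},I_M-I_{M-1})$ is independent of $\mathcal M$.

For $G\in\mathcal G$, define
$$W(G)=\mathsf E_\nu\Big[\sum_{k<t_M}G(\Phi_k)\,\Big|\,\mathcal M\Big]=\mathsf E_\nu[\Delta_0(G)\mid\Phi_{t_1}]+\sum_{j=1}^{M-2}\Delta_j(G).$$
The second expression is a sum of martingale differences, so
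$$\Theta^{-1}\mathsf E_\nu W(G)^2\ge\frac{M-2}M\sigma^2(G). \tag{10}$$

Consider pairs $(\Psi,\zeta)$, where $\Psi$ is $\mathcal M$-measurable with $|\Psi|\le b$, and $\zeta$ is a finitely supported nonnegative measure on $S^c$. Each pair defines a linear functional on $\mathcal G$,
$$y(G)=\Theta^{-1}\mathsf E_\nu[\Psi W(G)]+\zeta(G). \tag{11}$$
Let $H(y)$ be the infimum of $\mathsf E_\nu\Psi^2/(2\Theta)$ over all pairs that represent $y$. For real $e$, write $H(e)$ for its value at the functional with $y(\bar F)=e$ and $y(D_1)=\dots=y(D_d)=0$.

Let $|G|$ be the Euclidean norm of the coefficients of $G$ in the basis $\bar F,D_1,\dots,D_d$. Put
$$\chi(w)=\max_{|t|\le b}\big(tw-\tfrac12t^2\big),\qquad H^*(G)=\Theta^{-1}\mathsf E_\nu\chi(W(G)).$$
Note that $\chi(w)=w^2/2$ for $|w|\le b$, and that $\frac b2\omega\le\chi\le\omega$.

**Lemma 4.1:** There is $c_1>0$ such that the following hold for all small $e>0$.

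(i) $0<H(e)<\infty$, and
$$H(e)=\sup\{\lambda e-H^*(G):\ G=\lambda(\bar F-\beta\cdot D),\ \lambda>0,\ \beta\in B_+\}.$$

(ii) Every such $G$ with $H^*(G)\le\lambda e$ satisfies $\lambda\le|G|\le e/c_1$ and $c_1|G|^2\le\lambda e$.

(iii) Under (FV), as $e\to0$,
$$H(e)\le(1+o(1))\frac M{M-2}\cdot\frac{e^2}{2\sigma_+^2}.$$

The corresponding statements for $H(-e)$ hold with $G=-\lambda(\bar F-\beta\cdot D)$, $B_-$ and $\sigma_-$.

PROOF. By (10) and (R3), the map $G\mapsto W(G)$ is injective. Hence pairs with $\zeta=0$ already represent a neighborhood of the zero functional. The convex function $H$ is finite there, so near zero it equals its biconjugate.

Maximizing separately over $\Psi$ and $\zeta$ shows that the conjugate of $H$ at $G$ is $H^*(G)$ if $G\le0$ on $S^c$, and $+\infty$ otherwise. Functions $G$ whose $\bar F$-coefficient is not positive contribute at most 0 to the biconjugate at $e>0$. The other feasible $G$ are those listed in (i). Their supremum is positive, because $H^*(\lambda G)=o(\lambda)$ as $\lambda\to0$. This proves (i).

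Let $W^*$ be the Euclidean norm of $(W(\bar F),W(D_1),\dots,W(D_d))$. If $|G|\le b/\Lambda$, then
$$H^*(G)\ge\frac1{2\Theta}\mathsf E_\nu[W(G)^2;\ W^*\le\Lambda]. \tag{12}$$
As $\Lambda$ grows, the null spaces of these quadratic forms decrease to $\{0\}$, so the forms are eventually positive definite. Together with convexity, this gives $H^*(G)\ge c_1\min\{|G|^2,|G|\}$ for some $c_1>0$. Since $\lambda\le|G|$, part (ii) follows for $e<c_1$.

Under (FV), the forms in (12) converge to the finite, positive definite form $\mathsf E_\nu W(G)^2/(2\Theta)$. Take $\Lambda=bc_1/e$. By (10), uniformly over the functions $G$ in (ii),
$$H^*(G)\ge(1-o(1))\frac{M-2}{2M}\lambda^2\sigma_+^2.$$
Here $\sigma_+>0$, because $\sigma$ is a norm on $\mathcal G$. Maximizing over $\lambda$ in (i) gives (iii). $\square$

### B. The Alternative Chains

**Lemma 4.2:** For each $\eta>0$, the following holds whenever $b$ is small enough. Let $e\ne0$ and $H(e)<H'<\infty$. There are kernels $P^{(z)}\in\mathcal C$, $0<z\le1$, whose invariant laws satisfy
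$$\frac{\pi^{(z)}(F)-\theta}{ze}\ge\frac1{1+\eta}.$$
Moreover, as $z^2n\to\infty$, uniformly over events $\mathcal E$ determined by $\Phi_0,\dots,\Phi_n$,
$$\mathsf P_x(\mathcal E)\le\exp\{(1+\eta)z^2nH'\}\,\mathsf P^{(z)}_x(\mathcal E)+o(1). \tag{13}$$

PROOF. Choose a pair $(\Psi,\zeta)$ that is feasible for $H(e)$, with $H'':=\mathsf E_\nu\Psi^2/(2\Theta)<H'$. Put $\bar\Psi=\Psi-\mathsf E_\nu\Psi$. There are three steps.

*Step 1: A stationary perturbation.* Let $\gamma(dx,dy)=\pi(dx)P(x,dy)$. By (8) and the Markov property,
$$\mathsf E_\nu\sum_{k<t_M}f(\Phi_k,\Phi_{k+1})=\Theta\,\gamma(f).$$
Hence there is a function $\phi$, with $|\phi|\le2b$ everywhere, such that
$$\gamma(\phi f)=\Theta^{-1}\mathsf E_\nu\Big[\bar\Psi\sum_{k<t_M}f(\Phi_k,\Phi_{k+1})\Big],\qquad f\in L^1(\gamma). \tag{14}$$
Take $f(x,y)=f_0(y)-f_0(x)$ with $f_0$ bounded. The sum telescopes, and the right side vanishes because $\bar\Psi$ is independent of each endpoint. Thus the two marginals of $\phi\gamma$ are equal. They have density $\phi_1(x)=\int\phi(x,y)P(x,dy)$ with respect to $\pi$.

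Put $\phi_0(x,y)=\phi(x,y)-\phi_1(x)$. For $f=\phi_0$, the sum in (14) is a stopped martingale with second moment $\Theta\gamma(\phi_0^2)$. Since $\gamma(\phi\phi_0)=\gamma(\phi_0^2)$, Cauchy–Schwarz gives
$$\gamma(\phi_0^2)\le\Theta^{-1}\mathsf E_\nu\Psi^2=2H''. \tag{15}$$

*Step 2: The kernel.* Make the points in the support of $\zeta$ absorbing, and at all other points put
$$\tilde P(x,dy)=\frac{1+z\phi(x,y)}{1+z\phi_1(x)}P(x,dy).$$
By (R2) the support of $\zeta$ is never entered from outside, and by Lemma 2.1 it is $\pi$-null. So Step 1 shows that $\tilde P$ preserves
$$\pi^{(z)}=\frac{(1+z\phi_1)\pi+z\zeta}{c_z},\qquad c_z=1+z\pi(\phi_1)+z\zeta(\mathsf X).$$
By (11) and (14), $\pi^{(z)}(D)=0$ and $\pi^{(z)}(F)-\theta=ze/c_z$. By (2),
$$\zeta(\mathsf X)\le C_0\zeta(D_1)=-C_0\pi(\phi_1D_1)\le2bC_0\pi(|D_1|).$$
Thus $0<c_z\le1+\eta$ for small $b$.

For a small fixed $q>0$, define
$$P^{(z)}(x,\cdot)=(1-z^2q)\tilde P(x,\cdot)+z^2q\,\pi^{(z)}.$$
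This is a Doeblin kernel with invariant law $\pi^{(z)}$, so it is positive Harris recurrent. Off the support of $\zeta$ it dominates $(1-q)\frac{1-2b}{1+2b}P$. By (R1), it satisfies (3) when $b$ and $q$ are small. Hence $P^{(z)}\in\mathcal C$.

*Step 3: Change of measure.* Put
$$X_k=\frac{z\phi_0(\Phi_k,\Phi_{k+1})}{1+z\phi_1(\Phi_k)},\qquad \mathcal L_n=\sum_{k<n}\log\big[(1-z^2q)(1+X_k)\big].$$
Then $\mathsf P_x^{(z)}(\mathcal E)\ge\mathsf E_x[\exp(\mathcal L_n);\mathcal E]$. For small $b$ and $q$,
$$\mathcal L_n\ge\sum_{k<n}X_k-\frac{(1+\eta)z^2}2\sum_{k<n}\phi_0(\Phi_k,\Phi_{k+1})^2-2z^2qn.$$
Under $\mathsf P_x$, the first sum is a martingale with variance $O(z^2n)$, so it is $o_{\mathsf P}(z^2n)$. The second sum is $n(\gamma(\phi_0^2)+o(1))$ almost surely, by the law of large numbers for positive Harris chains. Choose $q$ with $2q<H'-H''$. By (15), $\mathcal L_n\ge-(1+\eta)z^2nH'$ with probability tending to one, which gives (13). $\square$

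**Remark.** A moment bound cannot replace the exact identity (4). Suppose that only $|\pi(D)|\le c$ were required, for some $c>0$, and that $F(y)\ne\theta$ for some $y\notin S$. Use Step 2 with $\Psi=0$ and $\zeta$ a small multiple of the point mass at $y$. This shifts the mean by a fixed amount, while $q$ is arbitrary. Letting $q\to0$ shows that, for small $\epsilon$, every rule valid over this larger class has $\mathsf P_x\{T'<\infty\}\le2\delta$.

### C. Optimality of the Stopping Rule

PROOF OF THEOREM 3.3(ii). Choose $\eta>0$ with $c(1+\eta)^7\le c^*$. Choose $M$ with $M/(M-2)<1+\eta$, and $b$ as in Lemma 4.2. By Lemma 4.1(iii), there is a fixed $e>0$ such that
$$H(\pm e)<H'_\pm:=\frac{(1+\eta)e^2}{2\sigma_\pm^2}.$$
For small $\epsilon$, apply Lemma 4.2 to $\pm e$, with $z_\pm$ defined by
$$z_\pm e=\frac{2(1+\eta)^2\epsilon\,\sigma_\pm}{\sigma_++\sigma_-}.$$
The means of $F$ under the two resulting chains differ by more than $2\epsilon$.

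Let $n=\lfloor(1+\eta)^{-7}c^*\epsilon^{-2}\log(1/\delta)\rfloor$. Then $z_\pm^2n\to\infty$, and
$$(1+\eta)z_\pm^2nH'_\pm\le(1+\eta)^{-1}\log(1/\delta).$$
Let $\mathcal E_\pm$ be the event that $T'\le n$ and the estimate misses the mean of the corresponding chain by more than $\epsilon$. These two events cover $\{T'\le n\}$. Validity and (13) give
$$\mathsf P_x(\mathcal E_\pm)\le\delta^{\eta/(1+\eta)}+o(1)\to0.\qquad\square$$

PROOF OF THEOREM 3.4. Take $M=3$, $\eta=1$, $b$ as in Lemma 4.2, and $e=5\epsilon$.

*Every valid rule is slow.* Apply Lemma 4.2 with $z=1$ and $H'=2H(e)$. The alternative mean exceeds $\theta+2\epsilon$, so any estimate is wrong for $P$ or for the alternative. Validity and (13) give
$$\mathsf P_x\Big\{T'_{\epsilon,\delta}\le\frac{\log(1/\delta)}{5H(e)}\Big\}\le\delta+\delta^{1/5}+o(1)\to0. \tag{16}$$
The same holds with $H(-e)$.

*The dual program supplies a fast test.* Run our rule with accuracy $\epsilon'=C_2e$, where $C_2$ is chosen below. By Lemma 4.1(i) and continuity, there is $G=\lambda(\bar F-\beta\cdot D)$, with $\lambda/\epsilon'$ rational and $\beta\in B_+$ rational, such that $\lambda e-H^*(G)\ge H(e)/2$. By Lemma 4.1(ii),
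$$H(e)\le2\lambda e,\qquad H^*(G)\le\lambda e,\qquad \lambda\le e/c_1,\qquad |G|^2\le\lambda e/c_1. \tag{17}$$

Put $\rho=m\sup_S|G|=O(|G|)$. Since $G\le0$ on $S^c$, each $Y_i(G)\le\rho$, and so $|Y_i(G)|\le2\rho-Y_i(G)$. The variables $I_1$ and $I_3-I_2$ have mean $1/a$ and are each independent of $\mathcal M$. Hence
$$W(G)\le\sum_{I_1\le i<I_2}Y_i(G)+\frac{2\rho}a,$$
and consequently
$$\sum_{I_1\le i<I_2}|Y_i(G)|\le|W(G)|+2\rho\,(I_2-I_1+1/a).$$
Apply $\omega$, use its superadditivity, and take expectations with (8):
$$a^{-1}\mathsf E_\varpi\omega(Y_0(G))\le4\,\mathsf E_\nu\omega(W(G))+O(\rho^2)=O\big(H^*(G)+|G|^2\big)=O(\lambda e).$$
By Lemma 2.3(ii), $\mathsf E_\varpi\omega(Z(G))\le C_1L\lambda e$, where $C_1$ does not depend on $e$ or $C_2$.

Now use the test $(+1,\lambda/\epsilon',\beta)$ at $r=\theta+\epsilon'$, so that $\lambda g_r=\lambda\epsilon'-G$. By (17), $L\rho=O(\sqrt e)$, so $r$ is eligible for small $e$. By (6), Lemma 2.3(i) and (17), as $e\to0$,
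$$\begin{aligned}\mu&\ge\lambda\epsilon'L\kappa-4\,\mathsf E_\varpi\omega(Z(G))-4\,\mathsf E_\varpi\omega(\lambda\epsilon'Z(1))-4\lambda^2\\ &\ge\lambda eL\,\big(C_2\kappa-4C_1-o(1)\big).\end{aligned}$$
Take $C_2=26+4C_1/\kappa$. For all small $e$ we then have $\mu\ge25\lambda eL\kappa$ and $\ell\le L$.

Fix such an $e$ and let $\delta\to0$. By Lemma 3.5 and (17), $\theta+\epsilon'$ is rejected by time
$$(1+o_{\mathsf P}(1))\,\frac{4\log(1/\delta)}{25H(e)}.$$
The same holds for $\theta-\epsilon'$, with $H(-e)$. Since $\frac4{25}<\frac15$, comparison with (16) proves the theorem with $C=5C_2$. $\square$
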